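# Exactly Optimal Finite-Horizon CVaR Control in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the execution of a policy that is exactly optimal for the static CVaR in a finite MDP with horizon $H$ and $n$ transitions. In the worst case, one optimal decision is PSPACE-hard. We show that random perturbation makes the problem much easier. Suppose that the risk level and the rewards of all transitions, at all time steps, are drawn independently from densities on $[0,1]$ bounded by $\phi$. We give an algorithm that plays only the actions of an optimal history-dependent policy. With probability $1-\delta$, it completes an episode in time $(n\phi)^{O(\log H)}$ times a polynomial in $1/\delta$ and the bit length of the transition probabilities. The proof bounds how strongly an optimal policy can concentrate the threshold that it tracks. In the same model, one table of quasi-polynomially many quantiles per state-action pair lets the execution rule of Lim and Malik (2022) reproduce an optimal episode with high probability, even when no optimal policy is Markov.

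## 1 Introduction

For the expected return, a finite MDP can be solved exactly in polynomial time, and a table of action values is enough to act optimally. A risk-averse agent may prefer the conditional value-at-risk (CVaR) of the return. Its decisions must then depend on a real threshold that records the rewards collected so far (Bäuerle and Ott, 2011). Exponentially many thresholds can arise.

Lim and Malik (2022) asked when an optimal policy can still be extracted from one value distribution per state-action pair. They proved that tracking the threshold achieves this if the optimal policy is unique, stationary and Markov, and its value distribution is known exactly. For general MDPs, the known efficient methods round the rewards or the threshold and guarantee a nearly optimal value. They do not guarantee optimal actions.

In this work we obtain optimal actions for finite-horizon MDPs with arbitrary transitions. We assume instead that the time-dependent rewards and the risk level are independently perturbed.

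It is easy to show that perturbation separates the actions at any *fixed* threshold. The difficulty is that the policy knows the perturbed rewards and uses them to choose which thresholds it visits. It could, as in subset sum, steer the threshold exponentially close to a later tie. A union bound over histories is too large to exclude this.

Our main contribution is a quasi-polynomial limit on such steering, valid for a general class of monotone losses (Theorem 3). Secondly, we show that the CVaR-optimal initial threshold, which also depends on all the rewards, rarely leads to a near-tie (Theorem 5). Together these give an exact algorithm with quasi-polynomial smoothed running time (Theorem 1).

Section 2 gives the setup and the analytical results. Section 3 presents the algorithm. Section 4 derives consequences for quantile tables, learning and target probabilities, and Section 5 concludes.

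### 1.1 Related Works

Dabney et al. (2018) select actions by applying a risk measure to a value distribution, which Lim and Malik (2022) showed to be suboptimal for CVaR. Dynamic programming over risk levels is also suboptimal (Hau et al., 2023). Methods that augment the state with the accumulated reward are developed by Bastani et al. (2022), Wang et al. (2023), Pires et al. (2025) and Muni et al. (2026). Their discretization guarantees concern the objective value. Exact optimization of a budget probability is PSPACE-complete in acyclic MDPs (Haase and Kiefer, 2015), and exact quantile evaluation is PP-hard (Alipour-Vaezi et al., 2026). We know of no earlier smoothed bound for exact CVaR control.

Smoothed analysis is due to Spielman and Teng (2004). We use the bounded-density model of Beier and Vöcking (2004, 2006), together with their scheme of rounding, certifying and refining. Their results concern knapsack and other binary programs, in which one solution is chosen in advance. Here a solution is an exponentially large decision tree, and the gap to the second-best tree can be exponentially small. Lemma 2 below is an isolation argument in the style of Mulmuley et al. (1987). The exponent $\log H$ recalls Gusfield's (1980) bound for parametric shortest paths, although our recursion is different. Christ and Yannakakis (2023) and Loff and Skomra (2024) give smoothed analyses of risk-neutral MDPs and games.

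## 2 Problem Setup and Main Results

The states are arranged in layers $0,\dots,H$, with $H\ge2$. Layer $0$ contains only the initial state $x_0$, and layer $H$ only a terminal state $\bot$. Each nonterminal state has finitely many actions. An action $a$ at $x$ has a finite set $E(x,a)$ of transitions. A transition $e$ has a probability $p_e>0$, a reward $r_e\in[0,1]$ and a successor $x_e$ in the next layer. There are $n$ transitions in total.

The return $Z$ is the sum of the rewards. For $\alpha\in(0,1)$, we maximize

$$C_\alpha(Z)=\max_{s\in\mathbb R}\ s-\tfrac1\alpha\,\mathbb E(s-Z)^+$$

over all history-dependent policies. The maximum over $s$ is attained at the $\alpha$-quantile of $Z$ (Rockafellar and Uryasev, 2000).

An instance is **$\phi$-smoothed** if $\alpha$ and all the $r_e$ are independent and have densities on $[0,1]$ bounded by $\phi$. The graph, the probabilities and the densities are arbitrary. For example, an adversary may place each number in an interval of length $1/\phi$, from which it is drawn uniformly. The numbers are drawn once and shown to the agent, so the CVaR refers only to the randomness of the transitions. A discount $\gamma$ can be absorbed into the rewards, at the cost of replacing $\phi$ by $\phi\gamma^{-H}$.

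A **scenario** $\omega$ specifies a transition $\omega(x,a)\in E(x,a)$ for every pair $(x,a)$. No state is visited twice, so an episode can be generated by drawing a scenario first, independently of the rewards. Bounds that hold for each fixed scenario therefore also hold for random episodes.

**Theorem 1.** *There is an algorithm that reads the graph, rational probabilities of total bit length $\langle p\rangle$, and binary digits of the rewards and of $\alpha$, and chooses actions online with the following guarantees.*

*(a) For every instance, there is a CVaR-optimal policy that agrees with every action the algorithm outputs.*

*(b) For a $\phi$-smoothed instance, any fixed scenario and any $\delta\in(0,1)$, with probability at least $1-\delta$ the algorithm completes the episode in time*

$$(n\phi)^{O(\log H)}\,(\langle p\rangle/\delta)^{O(1)}.$$

There are finitely many scenarios. On almost every instance the algorithm therefore finishes on all of them, and attains exactly the optimal CVaR.

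### 2.1 Static CVaR in the Worst Case

Let $\ell:\mathbb R\to\mathbb R$ be a nondecreasing loss that is unbounded above. Define

$$V(\bot,s)=\ell(s),\qquad L(x,s,a)=\sum_{e\in E(x,a)}p_eV(x_e,s-r_e),\qquad V(x,s)=\min_aL(x,s,a).\tag{1}$$

By backward induction, $V(x,s)$ is the least achievable value of $\mathbb E\,\ell(s-Z)$ from $x$. It is attained by minimizing $L$ at each step and subtracting each reward from $s$.

For CVaR we take $\ell(z)=z^+$. Then $L$ and $V$ are nondecreasing and 1-Lipschitz in $s$, and

$$\alpha\max_\pi C_\alpha(Z^\pi)=\max_s g(s),\qquad g(s):=\alpha s-V(x_0,s).$$

The function $g$ is 1-Lipschitz and its maximizers lie in $[0,H]$. Let $s^*$ be the smallest one. Minimizing $L$ from $(x_0,s^*)$ is CVaR-optimal (Bäuerle and Ott, 2011).

**Proposition 1.** *It is PSPACE-hard to decide which action CVaR-optimal policies take at a state reached at time 1 with probability $1/4$. This holds for rational instances whose answer is the same for all $\alpha\in[1/3,2/3]$.*

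*Proof.* Consider an acyclic MDP with nonnegative integer costs in binary and total cost $K$. Given an integer $B$ and a rational $\tau$, it is PSPACE-hard to decide whether some policy has $\Pr(K\le B)\ge\tau$ (Haase and Kiefer, 2015, Theorem 7). Let $q=\min_\pi\Pr(K>B)$, and let $\bar K\ge1$ bound $K$. Both $q$ and $\tau$ are multiples of $1/D$, where $D$ is the product of all denominators in the input. Put $\beta=1/(8D\bar K)$.

Negate the costs and append a final choice. One action pays $B$. The other pays $\bar K$ with probability $1-\beta$ and $-1/(2\beta)$ otherwise. Given $K$, the better choice has

$$\mathbb E(-Z)^+=\min\{(K-B)^+,\ \tfrac12+\beta K\}=(\tfrac12+\beta K)\,\mathbf 1\{K>B\}.$$

The optimal shortfall of this process thus lies in $[q/2,\ q/2+1/(8D)]$.

At a new state $y$, the agent either enters this process or accepts the sure return $-(1-\tau)/2-1/(4D)$. The initial state leads to $y$ with probability $1/4$, and otherwise to return $0$. Every policy has $\alpha$-quantile $0$, so $C_\alpha=-\mathbb E(-Z)^+/\alpha$. Entering is strictly better if $q\le1-\tau$, and strictly worse otherwise.

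Finally, unroll the MDP into layers, padding with zero rewards. One increasing affine map then puts all rewards in $[0,1]$ without changing the optimal policies. ∎

### 2.2 Steering the Threshold

This subsection applies to every loss $\ell$ allowed in (1). Probabilities and expectations refer to the smoothed rewards, and $\lambda$ denotes Lebesgue measure.

Since $L$ can be constant on intervals, we need a way to break ties. Let

$$d(x,s,a)=\sup\{t\ge0:L(x,s+t,a)=L(x,s,a)\}.$$

The **score** is the pair $G(x,s,a)=(L(x,s,a),-d(x,s,a))$, ordered lexicographically. Let $\pi(x,s)$ be the first action of least score. This action minimizes $L$. Scores have three properties.

- **(G1)** $G(x,s,a)$ is strictly increasing in $s$.
- **(G2)** If two functions $L'\le L$ are nondecreasing and unbounded above, their scores satisfy $G'\le G$. Indeed, $L'(s)=L(s)$ forces $d'(s)\ge d(s)$. In particular, raising a reward never raises a score.
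- **(G3)** $G(x,\cdot,a)$ depends only on the rewards in $E(x,a)$ and in later layers. Adding $t$ to all rewards in $E(x,a)$ changes $G(x,s,a)$ to $G(x,s-t,a)$.

**Lemma 2.** *Condition on all rewards outside $E(x,b)$. For any threshold $u$ and score $w$ determined by these rewards,*

$$\Pr\big[G(x,u-\epsilon,b)\le w\le G(x,u,b)\big]\le|E(x,b)|\,\phi\epsilon.$$

*Proof.* Let $D$ be the set of real reward vectors on $E(x,b)$ for which $G(x,u,b)\ge w$. By (G2), $D$ is closed downward. Fix $\epsilon'>\epsilon$. By (G1) and (G3), the event implies that $r\in D$ and $r+\epsilon'\mathbf 1\notin D$.

Add $\epsilon'$ to the coordinates one at a time. Some step leaves $D$. Given the other coordinates, step $e$ does so only if $r_e$ lies in an interval of length $\epsilon'$. Sum over $e$ and let $\epsilon'\downarrow\epsilon$. ∎

Fix a scenario $\omega$. The **path** from $(x,s)$ moves from each pair $(v,u)$ to $(x_e,u-r_e)$, where $e=\omega(v,\pi(v,u))$. Define

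$$B(x;y,z)=\{s:\text{the path from }(x,s)\text{ visits }(y,z)\}.$$

Its size is the factor by which the policy concentrates starting thresholds at $(y,z)$. It has at most one element per action sequence, which gives only an exponential bound. Put

$$\kappa=3n\sqrt{\phi H},\qquad M=(H+1)^{\log_2\kappa},\qquad\Lambda=8n^2\phi HM.$$

Both $M$ and $\Lambda$ are $(n\phi)^{O(\log H)}$. Let $\mathcal F_y$ denote the rewards of all transitions that start in the layer of $y$ or later. We will repeatedly use the bound

$$\sum_v\sum_{a\ne b}|E(v,b)|\le n^2,\tag{2}$$

where the inner sum is over ordered pairs of actions at $v$.

**Theorem 3.** *Let $y$ lie $h\ge0$ layers after $x$. For every scenario, every $z\in\mathbb R$ and every value of $\mathcal F_y$,*

$$\mathbb E\big[\,|B(x;y,z)|\ \big|\ \mathcal F_y\big]\le m_h:=(h+1)^{\log_2\kappa}\le M.$$

*Proof.* We use strong induction on $h$. The case $h=0$ is immediate. Let $h\ge1$, condition on $\mathcal F_y$ throughout, and fix $\epsilon>0$. Call a pair $(v,u)$ *fragile* if, for $a=\pi(v,u)$ and some $b\ne a$,

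$$G(v,u-\epsilon,b)\le G(v,u,a)\le G(v,u,b).\tag{3}$$

The second inequality always holds, by the choice of $a$. We count two kinds of elements of $B=B(x;y,z)$.

*Paths with no fragile pair before $y$.* At a pair that is not fragile, every $u'\in[u-\epsilon,u]$ and every $b\ne a$ satisfy

$$G(v,u',a)\le G(v,u,a)<G(v,u-\epsilon,b)\le G(v,u',b).$$

Let $s\in B$ be of this kind. Every $s'\in[s-\epsilon,s)$ then produces the same actions up to $y$ and arrives with a threshold below $z$. Hence $s'\notin B$. Since $B\subseteq[z,z+H]$, there are at most $1+H/\epsilon$ elements of this kind.

*Paths with a fragile pair before $y$.* Fix a state $v$ lying $i$ layers after $x$, where $0\le i<h$. Let $T_v$ be the set of $u\in B(v;y,z)$ for which $(v,u)$ is fragile. Each such $u$ satisfies (3) for some $a\ne b$, and has the form

$$u=r_e+q,\qquad e=\omega(v,a),\quad q\in B(x_e;y,z).$$

The set $B(x_e;y,z)$, the reward $r_e$ and the function $G(v,\cdot,a)$ do not depend on the rewards in $E(v,b)$. Lemma 2 and the induction hypothesis therefore give

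$$\mathbb E|T_v|\le\sum_{a\ne b}|E(v,b)|\,\phi\epsilon\,m_{h-1-i}.$$

The set $T_v$ is determined by $\mathcal F_v$. Applying the induction hypothesis again, conditionally on $\mathcal F_v$, gives

$$\mathbb E\sum_{u\in T_v}|B(x;v,u)|\le m_i\,\mathbb E|T_v|.$$

*Balancing the two counts.* Put $K=((h+1)/2)^{\log_2\kappa}\ge1$. Since $(i+1)(h-i)\le((h+1)/2)^2$, we have $m_im_{h-1-i}\le K^2$. Summing over $v$ and using (2),

$$\mathbb E|B|\le1+H/\epsilon+n^2\phi\epsilon K^2.$$

With $\epsilon=\sqrt{H/\phi}/(nK)$, the right side is $1+2nK\sqrt{\phi H}\le\kappa K=m_h$. ∎

The theorem transfers estimates at fixed thresholds to estimates along paths. Let $f(y,u)\ge0$ be determined by $\mathcal F_y$, and let $(x_j,s_j)$ run over the path from $(x,s)$. For a given action sequence, $s\mapsto s_j$ is a translation. Hence

$$\mathbb E\int\sum_jf(x_j,s_j)\,ds=\sum_y\mathbb E\int|B(x;y,u)|\,f(y,u)\,du\le M\sum_y\mathbb E\int f(y,u)\,du.\tag{4}$$

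Call a nonterminal pair $(y,u)$ with $|u|\le H+1$ an **$\epsilon$-tie** if $G(y,u-\epsilon,b)\le G(y,u+\epsilon,a)$ for $a=\pi(y,u)$ and some $b\ne a$. Let $N_\epsilon(x)$ be the set of $s$ for which the path from $(x,s)$ contains an $\epsilon$-tie. Write $N_\epsilon=N_\epsilon(x_0)$.

Paths that start in $[-1,H+1]$ keep $|u|\le H+1$. By (G1) and induction along the path, we obtain the following stability property.

- **(S)** Let $s\in[-1,H+1]\setminus N_\epsilon$ and $|s'-s|\le\epsilon'<\epsilon$. Then $s'$ produces the same actions as $s$, and $s'\notin N_{\epsilon-\epsilon'}$.

**Corollary 4.** *For each scenario and each state $x$, we have $\mathbb E\,\lambda(N_\epsilon(x))\le\Lambda\epsilon$. As $s$ ranges over $[0,H]$, the expected number of distinct action sequences produced from $(x_0,s)$ is at most $\Lambda+1$.*

*Proof.* An $\epsilon$-tie implies, for some $a\ne b$, one of the two events

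$$G(y,u-\epsilon,b)\le G(y,u,a)\le G(y,u,b),\tag{5}$$

$$G(y,u,a)\le G(y,u-\epsilon,b)\le G(y,u+\epsilon,a).\tag{6}$$

Fix $u$. By Lemma 2, event (5) has probability at most $|E(y,b)|\phi\epsilon$ given the rewards outside $E(y,b)$. Likewise, event (6) has probability at most $|E(y,a)|\phi\epsilon$ given the rewards outside $E(y,a)$. Applying (4) to the indicator of a tie, and using (2), gives the bound $M(2H+2)\cdot2n^2\phi\epsilon\le\Lambda\epsilon$.

Let $k$ count the points of $[0,H]$ at which the action sequence is not locally constant. By (S), their open $\epsilon$-neighborhoods lie in $N_\epsilon$ for $\epsilon\le1$. Thus $2k\le\liminf_{\epsilon\downarrow0}\lambda(N_\epsilon)/\epsilon$, and Fatou's lemma gives $\mathbb E[2k]\le\Lambda$. There are at most $2k+1$ sequences. ∎

### 2.3 The Optimal CVaR Episode

We now take $\ell(z)=z^+$. Corollary 4 does not yet show that $s^*$ avoids $N_\epsilon$. Even for random $\alpha$, the maximizer $s^*$ sits at a kink of $V(x_0,\cdot)$, so it has no density given the rewards. We show that kinks and ties rarely coincide.

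**Theorem 5.** *For a $\phi$-smoothed instance, any fixed scenario and any $\epsilon\in(0,1]$,*

$$\Pr[s^*\in N_\epsilon]\le\phi\Lambda^2\epsilon^{1/3}.$$

*Proof.* Put $\Delta=\epsilon^{2/3}$, and measure curvature by

$$c(x,s)=\big(V(x,s+\Delta)+V(x,s-\Delta)-2V(x,s)\big)^+,\qquad c(x,s,a)=\sum_{e\in E(x,a)}p_e\,c(x_e,s-r_e).$$

Since $V\le L$, every action $a$ satisfies

$$c(x,s)\le c(x,s,a)+2\big(L(x,s,a)-V(x,s)\big).\tag{7}$$

*Step 1: the total curvature is small.* At the terminal state, $c(\bot,s)=(\Delta-|s|)^+$, whose integral is $\Delta^2$. Iterate (7) with $a=\pi(x,s)$. This bounds $c(x,s)$ by the terminal curvature of the path from $(x,s)$, averaged over a random scenario. Applying (4) to each scenario gives

$$\mathbb E\int c(x,s)\,ds\le M\Delta^2,\qquad\text{and hence}\qquad\mathbb E\int c(x,s,a)\,ds\le M\Delta^2.\tag{8}$$

Call $x$ *regular* if $\int c(x,s)\,ds\le\Delta^{3/2}$. This property is determined by $\mathcal F_x$, and $\bot$ is regular. Let $\mathcal R$ be the event that all states are regular. By Markov's inequality, $\Pr[\mathcal R^c]\le nM\Delta^{1/2}$.

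*Step 2: averaging over $\alpha$.* If $|s-s^*|\le\epsilon$, then $g(s)\ge g(s\pm\Delta)-\epsilon$. Equivalently,

$$V(x_0,s)-V(x_0,s-\Delta)-\epsilon\ \le\ \alpha\Delta\ \le\ V(x_0,s+\Delta)-V(x_0,s)+\epsilon.$$

Given the rewards, this has probability at most $\phi(c(x_0,s)+2\epsilon)/\Delta$.

If $s^*\in N_\epsilon$, then (S) gives $[s^*-\epsilon,s^*+\epsilon]\subseteq N_{2\epsilon}$. The set $N_{2\epsilon}$ does not depend on $\alpha$. By Fubini's theorem,

$$\Pr[s^*\in N_\epsilon,\ \mathcal R]\le\frac{\phi}{2\epsilon\Delta}\,\mathbb E\Big[\mathbf 1_{\mathcal R}\int_{N_{2\epsilon}}\big(c(x_0,s)+2\epsilon\big)\,ds\Big].\tag{9}$$

*Step 3: following a path to its tie.* Let $s\in N_{2\epsilon}$. Write $(x_j,s_j)$ for its path, with actions $a_j$ and transitions $e_j$. Let the first $2\epsilon$-tie be $(y,u)$, at time $T$, between $a=\pi(y,u)$ and $b$. For $j<T$, we have $s_{j+1}\in N_{2\epsilon}(x_{j+1})$, and (7) gives

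$$c(x_j,s_j)\le c(x_{j+1},s_{j+1})+\sum_{e\in E(x_j,a_j)\setminus\{e_j\}}c(x_e,s_j-r_e).$$

At the tie, Lipschitz continuity gives $L(y,u,b)-V(y,u)\le4\epsilon$. Using (7) for both actions,

$$c(y,u)\le\min\{c(y,u,a),\,c(y,u,b)\}+8\epsilon.$$

Let $I_{ab}$ and $J_{ab}$ be the indicators of (5) and (6), with $2\epsilon$ in place of $\epsilon$. Writing $e_a=\omega(y,a)$, define

$$f_1(y,u)=\sum_{a\ne b}\big[I_{ab}\,c(y,u,a)+J_{ab}\,c(y,u,b)\big],$$

$$f_2(y,u)=\sum_a\ \sum_{e\in E(y,a)\setminus\{e_a\}}\mathbf 1\{u-r_{e_a}\in N_{2\epsilon}(x_{e_a})\}\ \mathbf 1\{x_e\text{ regular}\}\ c(x_e,u-r_e).$$

Both are determined by $\mathcal F_y$, and both vanish at $\bot$. On $\mathcal R$, the preceding inequalities show that every $s\in N_{2\epsilon}$ satisfies

$$c(x_0,s)+2\epsilon\le10\epsilon+\sum_j(f_1+f_2)(x_j,s_j).\tag{10}$$

*Step 4: integrating.* The factor $c(y,u,a)$ does not depend on the rewards in $E(y,b)$, and those rewards make (5) unlikely. Similarly, $c(y,u,b)$ does not depend on the rewards in $E(y,a)$, and those make (6) unlikely. By Lemma 2, (2) and (8),

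$$\sum_y\mathbb E\int f_1(y,u)\,du\le4n^2\phi\epsilon M\Delta^2\le\tfrac12\Lambda\epsilon\Delta^2.$$

In each term of $f_2$, the reward $r_e$ appears only in the last factor. Averaging over $r_e$ bounds the product of the last two factors by $\phi\Delta^{3/2}$. Integrating the first factor over $u$ gives $\lambda(N_{2\epsilon}(x_{e_a}))$. There are at most $n$ terms in all, so Corollary 4 gives

$$\sum_y\mathbb E\int f_2(y,u)\,du\le2n\phi\Lambda\epsilon\Delta^{3/2}.$$

Now insert (10) into (9), and use (4) and Corollary 4:

$$\Pr[s^*\in N_\epsilon]\le nM\Delta^{1/2}+\phi\Lambda\Big(\frac{10\epsilon}{\Delta}+\frac{M\Delta}4+n\phi M\Delta^{1/2}\Big).$$

Here $\epsilon/\Delta=\Delta^{1/2}=\epsilon^{1/3}$. The right side is therefore at most $\phi\Lambda\epsilon^{1/3}(11+M/4+n\phi M)$. The last factor is at most $\Lambda$, because $\Lambda\ge8n\phi M\ge24$. ∎

We also need to locate $s^*$ from approximate values. Let $S_\eta=\{s\in[0,H]:g(s)\ge g(s^*)-\eta\}$.

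**Lemma 6.** *For a $\phi$-smoothed instance, $\mathbb E[\operatorname{diam}S_\eta]\le4\sqrt{\phi H\eta}$.*

*Proof.* Fix the rewards. For real $\beta$, let $\sigma(\beta)$ be the smallest maximizer of $\beta s-V(x_0,s)$ on $[0,H]$. The function $\sigma$ is nondecreasing. For $s\in S_\eta$ and $t>0$, the optimality of $\sigma(\alpha+t)$ gives

$$t\big(\sigma(\alpha+t)-s\big)\ge g(s)-g(\sigma(\alpha+t))\ge-\eta.$$

Thus $s\le\sigma(\alpha+t)+\eta/t$. In the same way, $s\ge\sigma(\alpha-t)-\eta/t$.

Since $\int(\sigma(\beta+t)-\sigma(\beta-t))\,d\beta\le2tH$, the expected diameter is at most $2t\phi H+2\eta/t$. Take $t=\sqrt{\eta/(\phi H)}$. ∎

## 3 Algorithm

For a mesh $\zeta=2^{-k}$, round $\alpha$ and all rewards down to multiples of $\zeta$. Hats denote quantities in the rounded instance, and we write $\eta=H\zeta$. Rounding lowers each return by at most $\eta$, so (G2) gives

$$G(x,s,a)\le\hat G(x,s,a)\le G(x,s+\eta,a).\tag{11}$$

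Recursion (1) computes $\hat L$ exactly at the grid points of $[0,H]$, and $\hat L=0$ for $s\le0$. The function $\hat L$ is strictly increasing wherever it is positive. Hence $\hat d(x,s,a)=(\hat z(x,a)-s)^+$, where $\hat z(x,a)$ is the largest return that can be guaranteed surely. A max-min recursion computes $\hat z$. The total time is polynomial in $n$, $\langle p\rangle$ and $1/\zeta$.

**Algorithm 1.** Certified execution of one episode

Start with $x=x_0$ and $\zeta=1$. While $x\ne\bot$:

1. Solve the rounded instance at mesh $\zeta$.
2. Let $\hat S$ be the set of grid points in $[0,H]$ at which $\hat g$ is within $3\eta$ of its maximum over these points. Set $s^-=\min\hat S$ and $s^+=\max\hat S$.
3. Let $\hat R$ be the sum of the rounded rewards of the transitions taken so far. Set $u^+=s^+-\hat R$ and $u^-=s^--\hat R-2\eta$.
4. If some action $a$ has $\hat G(x,u^+,a)<\hat G(x,u^-,b)$ for all $b\ne a$, play $a$ and move to the next state. Otherwise halve $\zeta$.

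*Proof of Theorem 1.* (a) On $[0,H]$ we have $g-2\eta\le\hat g\le g$. The grid points obtained by rounding $s^*$ up and down have $\hat g\ge g(s^*)-3\eta$. They therefore belong to $\hat S$, and

$$s^-\le s^*\le s^+,\qquad\hat S\subseteq S_{6\eta}.$$

Let $R$ be the true accumulated reward, and let $u=s^*-R$. Since $R-\eta\le\hat R\le R$, we have $u^-+\eta\le u\le u^+$. If the algorithm plays $a$, then (11) gives, for all $b\ne a$,

$$G(x,u,a)\le\hat G(x,u^+,a)<\hat G(x,u^-,b)\le G(x,u,b).$$

Hence $a=\pi(x,u)$. This is the action of the optimal policy started at $s^*$.

(b) Set $\epsilon=(\delta/(2\phi\Lambda^2))^3$. Let $\zeta_0$ be the largest mesh for which

$$\eta_0:=H\zeta_0\le\frac{(\delta\epsilon)^2}{1536\,\phi H}.$$

By Theorem 5, Lemma 6 and Markov's inequality, with probability at least $1-\delta$,

$$s^*\notin N_\epsilon\qquad\text{and}\qquad\operatorname{diam}S_{6\eta_0}\le\epsilon/2.\tag{12}$$

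Suppose that (12) holds and that the mesh has reached $\zeta_0$. Since $2\eta_0\le\epsilon/2$, we have $u^++\eta_0\le u+\epsilon$ and $u^-\ge u-\epsilon$. By part (a), $(x,u)$ lies on the path from $(x_0,s^*)$, so it is not an $\epsilon$-tie. For $a=\pi(x,u)$ and all $b\ne a$,

$$\hat G(x,u^+,a)\le G(x,u+\epsilon,a)<G(x,u-\epsilon,b)\le\hat G(x,u^-,b).$$

The test in step 4 succeeds, so the mesh never falls below $\zeta_0$. The loop runs at most $H+\log_2(1/\zeta_0)$ times. Since $1/\zeta_0=O(\phi^7H^2\Lambda^{12}\delta^{-8})$, the time bound follows. ∎

## 4 Consequences

### 4.1 Quantile Tables and Learning

The execution rule of Lim and Malik (2022, Algorithm 1) takes one distribution $U(x,a)$ per state-action pair. Its first action maximizes $C_\alpha(U(x_0,a))$, and the $\alpha$-quantile of that distribution is its initial threshold. It then subtracts each reward from the threshold $s$ and maximizes $W^U(x,s,a)=-\mathbb E(s-U(x,a))^+$.

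**Corollary 7.** *Consider a $\phi$-smoothed instance, with $\phi$ and $\delta$ given. Within the time bound of Theorem 1, one can compute a table $U$ with $(n\phi)^{O(\log H)}\delta^{-O(1)}$ equally weighted atoms per pair. For each fixed scenario, with probability at least $1-\delta$, the rule above agrees with an optimal policy throughout the episode.*

*Suppose instead that the probabilities are unknown, are at least a known $p_{\min}$, and can be sampled at every pair. Then $p_{\min}^{-1}(n\phi)^{O(\log H)}\delta^{-O(1)}$ samples give such a table, with failure probability at most $2\delta$.*

*Proof.* Take $\epsilon$ and $\eta_0$ from Section 3. We only need a grid of mesh $\zeta\le\zeta_0$ and scores that satisfy

$$G(x,s-\eta_0,a)\le\hat G(x,s,a)\le G(x,s+\eta_0,a)\tag{13}$$

at its points in $[-H,H]$. When the probabilities are known, (11) provides these scores.

Let $\hat s$ maximize $\hat g$ over the grid in $[0,H]$. Since $|\hat g-g|\le2\eta_0$ there, $\hat s\in S_{6\eta_0}$. Let $U(x_0,a)$ be the point mass at $\hat s$ for an action of least $\hat G(x_0,\hat s,a)$, and the point mass at $\hat s-1$ for the other actions.

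At any other nonterminal state $x$, let $a_j$ minimize $\hat G(x,j\zeta,\cdot)$ for $|j\zeta|\le H$. Give $U(x,a)$ the atoms

$$\theta_j(a)=(j-\tfrac12)\zeta+\tfrac\zeta4\big(\mathbf 1\{a_j=a\}-\mathbf 1\{a_{j-1}=a\}\big),$$

omitting the last indicator for the smallest $j$. Suppose that $s\in[j\zeta,(j+1)\zeta]$ and $a_j=a_{j+1}$. Then $\sum_i(s-\theta_i(a))^+$ telescopes to a quantity independent of $a$, minus $\frac\zeta4\mathbf 1\{a_j=a\}$. So $a_j$ is the unique maximizer of $W^U(x,s,\cdot)$.

On the event (12), the tracked threshold stays within $\epsilon/2$ of the optimal threshold $u$ as long as the actions agree. Since $\zeta+\eta_0\le\epsilon/2$ and $(x,u)$ is not an $\epsilon$-tie, (13) shows that both neighboring grid points select $\pi(x,u)$. The same argument applies to $\hat s$ at $x_0$. Induction proves the first claim.

For the second claim, put $\xi=\eta_0/(8H^2)$. By a Chernoff bound, $O(\log(n/\delta)/(p_{\min}\xi^2))$ samples per pair estimate all $p_e$ within factors $\exp(\pm\xi)$, with probability at least $1-\delta$. The resulting function $\tilde L$ is within a factor $\exp(H\xi)\le1+\eta_0/(4H)$ of $L$. It also has the same zero set, and hence the same $d$.

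For $s\le2H$ and $t\ge0$, we have $(s+t-Z)^+\ge(1+t/(2H))(s-Z)^+$. Therefore

$$G(x,s-\eta_0/2,a)\le\tilde G(x,s,a)\le G(x,s+\eta_0/2,a).$$

Rounding the estimated MDP at mesh $\zeta_0/2$ now gives (13). ∎

The table encodes comparisons between actions. It need not be the return distribution of a policy, and we do not claim that quantile regression finds it.

### 4.2 Target Probabilities

The same method applies to the problem of Haase and Kiefer (2015), written in terms of rewards.

**Corollary 8.** *Let the rewards be $\phi$-smoothed, and let the target $t\in[0,H]$ be independent of them, with density at most $\phi$. Then Theorem 1 holds for the objective $\Pr(Z\ge t)$.*

*Proof.* Take $\ell(z)=\mathbf 1\{z>0\}+(z-H)^+$, so that $\mathbb E\,\ell(t-Z)=\Pr(Z<t)$. In step 2 of Algorithm 1, let $s^-$ and $s^+$ be $t$ rounded down and up.

The function $\hat L$ is a minimum of finitely many nondecreasing functions that are affine on each interval $(j\zeta,(j+1)\zeta]$. It vanishes for $s\le0$ and is strictly increasing for $s>2H$. Hence $\hat d$ can be read from its grid values on $[0,2H+1]$.

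Correctness follows as before. By Corollary 4, $\Pr[t\in N_\epsilon]\le\phi\Lambda\epsilon$. Outside this event, every test succeeds once $3\eta\le\epsilon$. Take $\epsilon=\delta/(\phi\Lambda)$. ∎

## 5 Conclusion and Future Work

Exact finite-horizon CVaR control is PSPACE-hard. After independent perturbation of the time-dependent rewards and the risk level, an optimal policy can nevertheless be executed in quasi-polynomial time with high probability. The algorithm certifies the decisions that an episode requires. It does not compute the whole decision tree or the exact optimal value.

We do not know whether the bound in Theorem 3 can be made polynomial. If it can, our other bounds become polynomial with the same proofs. Our analysis also leaves open the case of a fixed risk level, and the case of rewards shared across time steps, which includes stationary infinite-horizon MDPs.

## References

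Alipour-Vaezi, M., Zhong, H., and Khodadadian, S. (2026). Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.

Bastani, O., Ma, Y. J., Shen, E., and Xu, W. (2022). Regret bounds for risk-sensitive reinforcement learning. In *NeurIPS*.

Bäuerle, N. and Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74(3):361–379.

Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3):306–329.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881.

Christ, M. and Yannakakis, M. (2023). The smoothed complexity of policy iteration for Markov decision processes. In *STOC*.

Dabney, W., Ostrovski, G., Silver, D., and Munos, R. (2018). Implicit quantile networks for distributional reinforcement learning. In *ICML*.

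Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley.

Haase, C. and Kiefer, S. (2015). The odds of staying on budget. In *ICALP*. Theorem numbering as in arXiv:1409.8228.

Hau, J. L., Delage, E., Ghavamzadeh, M., and Petrik, M. (2023). On dynamic programming decompositions of static risk measures in Markov decision processes. In *NeurIPS*.

Lim, S. H. and Malik, I. (2022). Distributional reinforcement learning for risk-sensitive policies. In *NeurIPS*.

Loff, B. and Skomra, M. (2024). Smoothed analysis of deterministic discounted and mean-payoff games. In *ICALP*.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113.

Muni, A., Taboga, V., Derman, E., Bacon, P.-L., and Delage, E. (2026). Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778.

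Pires, B. Á., Rowland, M., Borsa, D., Guo, Z. D., Khetarpal, K., Barreto, A., Abel, D., Munos, R., and Dabney, W. (2025). Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–41.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463.

Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. In *ICML*.
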